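# THE EXACT PRICE OF STABILITY IN HIGH-DIMENSIONAL QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing the quantile loss and adding a ridge term make a regression estimator Lipschitz in the response, at the cost of a bias. We determine how much of this cost is unavoidable. The regression function is bounded and $s$-sparse. The errors are independent and need have no moments; near the target quantile, each distribution function is within $c_2x^2$ of a line whose slope lies in a fixed interval $[f,\bar f]$. For every design with an intercept, however collinear, the minimax prediction error over all $L$-Lipschitz estimators is $(1+o(1))\,9c_2/(125f^3L^4)$ as $L\to\infty$, provided that this quantity dominates $\sqrt{s\log(np)/n}$. The estimator for general designs is not computationally efficient. Under a restricted eigenvalue condition, a multistage majorize-minimize method for the smoothed elastic net attains the optimal trade-off for the coefficients up to a constant. We also find the exact asymptotic minimax error, of order $\nu^{4/5}$, when the responses are adversarially perturbed by a root mean square amount $\nu$ and this error dominates the sparse rate. On designs of bounded leverage, Epanechnikov smoothing attains it. The unsmoothed estimator can err by order $\nu^{2/3}$.

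**Key words:** *high-dimensional, smoothing quantile, collinearity, Lipschitz stability, exact minimax constant, majorize-minimize algorithm*

**Mathematics Subject Classification:** *62C20, 62J07, 62G35, 90C25*

## 1 Introduction

High-dimensional regression often has to cope with collinear predictors and heavy-tailed errors at once. Collinearity makes subset selection unstable [3], and the elastic net [26] counters this with a ridge term. Quantile regression [15] needs no moments of the errors, and its penalized versions are well understood on well-conditioned designs [10, 22]. However, it has an instability of its own. A change in one response can move the sample quantile $n$ times as far as it moves the sample mean.

A common remedy for the kink in the quantile loss is to smooth it. Huber smoothing was used by Aravkin et al. [1] and by Yi and Huang [24]. Convolution smoothing was developed by Fernandes et al. [11] and He et al. [13], and extended to sparse models in [17, 21]. Chen, Kong and Xu [5] combined Huber smoothing with the elastic net in the SQEN estimator. They established a grouping effect, studied consistency, and gave a majorize-minimize (MM) algorithm. They also pointed out that the smoothing parameter interpolates between least squares and quantile regression and must be chosen with care.

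These works analyse particular smoothing rules. They leave open whether the bias of smoothing is necessary, or whether another estimator could be equally stable and more accurate. To our knowledge, no lower bound over all stable estimators is known for this problem. The closest results concern other targets. García Trillos et al. [12] bound the sensitivity of unbiased estimators in parametric models. Zhu et al. [25] and Chao and Dobriban [4] study means, linear regression and related problems under Wasserstein perturbations.

We answer the question under the error condition of [5, 10], with the exact constant. Call a fit *$L$-stable* if it is an $L$-Lipschitz function of the response vector, and put
$$\omega(L)=\frac{9c_2}{125f^3L^4},\qquad r_n=\sqrt{\frac{s\log(np)}{n}}. \tag{1.1}$$
Here $f$ bounds the error densities at the quantile from below, $c_2$ bounds the curvature of the distribution functions, and $r_n$ is the familiar sparse rate (see [19]). For bounded $s$-sparse regression functions and large $L$, every design admits an $L$-stable estimator with prediction error at most $(1+\eta)\omega(L)+C_\eta r_n$. If the design has an intercept, no $L$-stable estimator has worst-case error below $(1-\eta)\omega(L)$.

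Thus the rate $r_n$ requires $L$ of order $(n/(s\log np))^{1/8}$, and this order suffices. By contrast, a least squares fit with any convex penalty is $1$-stable. Collinearity, heavy tails and heterogeneous errors do not change the leading term. We also obtain matching bounds on the iteration count of MM methods with preassigned parameters, under a restricted eigenvalue condition, and we show that smoothing improves the *rate* of estimation when the responses are perturbed.

Several ingredients are classical. The scalar extremal problem behind $9/125$ is of the kind solved by Sacks and Ylvisaker [20], and two-point moduli are standard in optimal recovery [9]. We use pairwise tests as in [2], the $Q$-aggregation criterion [8], Maurey's sampling argument [18], and Kirszbraun's theorem [14], which was applied to stable approximation in [7]. Continuation in the penalty is used in [23], and iteration lower bounds are derived from stability in [6]. The main new step carries the scalar constant, without loss, to a nonconvex sparse model with an arbitrary design and unknown, unequal error densities.

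Section 2 defines stability and shows that SQEN has it. Section 3 proves the minimax theorem. Section 4 gives the algorithm, Section 5 treats perturbed responses, and Section 6 concludes.

## 2 Stability of Smoothing Quantile Regression

This section fixes the model and shows how smoothing and the ridge term together produce stability.

Consider
$$\mathbf y=X\boldsymbol\beta^*+\boldsymbol\varepsilon, \tag{2.1}$$
where $X=(\mathbf X_1,\dots,\mathbf X_p)$ is a fixed $n\times p$ matrix with rows $\mathbf x_i^{\mathrm T}$ and $n\ge2$. The errors are independent, with $\Pr(\varepsilon_i\le0)=\tau\in(0,1)$. We write $\langle\mathbf u,\mathbf v\rangle_n=\mathbf u^{\mathrm T}\mathbf v/n$ and $\|\mathbf v\|_n=\|\mathbf v\|_2/\sqrt n$, and normalize $\|\mathbf X_j\|_n=1$. Scalar functions act on vectors componentwise.

A fit $\widehat{\boldsymbol\theta}:\mathbb R^n\to\mathbb R^n$ is *$L$-stable* if
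$$\|\widehat{\boldsymbol\theta}(\mathbf y)-\widehat{\boldsymbol\theta}(\mathbf y')\|_n\le L\|\mathbf y-\mathbf y'\|_n\quad\text{for all }\mathbf y,\mathbf y'.$$
A coefficient estimator is $L$-stable if the same bound holds for $\|\widehat{\boldsymbol\beta}(\mathbf y)-\widehat{\boldsymbol\beta}(\mathbf y')\|_2$. For the sample quantile the best constant is $\sqrt n$.

The quantile Huber function $\rho_\tau(\cdot,\delta)$ vanishes at zero and has derivative
$$\rho_\tau'(x,\delta)=\tau-\int_{\tau-1}^{\tau}\mathbf 1\{x\le\delta u\}\,\mathrm du. \tag{2.2}$$
The case $\delta=0$ is the quantile loss. The SQEN estimator of [5] minimizes
$$\frac1n\sum_{i=1}^n\rho_\tau(y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta,\delta)+\lambda_1\|\boldsymbol\beta\|_1+\lambda_2\|\boldsymbol\beta\|_2^2.$$
Its grouping effect compares the coefficients of nearby columns. The next proposition is the counterpart for nearby responses.

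**Proposition 2.1.** *For every design and all $\delta,\lambda_2>0$, $\lambda_1\ge0$, the SQEN coefficient estimator is $(8\lambda_2\delta)^{-1/2}$-stable.*

*Proof.* Let $\Delta\mathbf y$, $\Delta\boldsymbol\beta$ and $\mathbf g$ be the differences of two responses, of their minimizers and of their score vectors $\rho_\tau'(\mathbf y-X\widehat{\boldsymbol\beta},\delta)$. The score is nondecreasing and $1/\delta$-Lipschitz, so
$$\delta\|\mathbf g\|_n^2\le\langle\mathbf g,\Delta\mathbf y-X\Delta\boldsymbol\beta\rangle_n. \tag{2.3}$$
The optimality conditions and (2.3) give
$$2\lambda_2\|\Delta\boldsymbol\beta\|_2^2\le\langle\mathbf g,X\Delta\boldsymbol\beta\rangle_n\le\langle\mathbf g,\Delta\mathbf y\rangle_n-\delta\|\mathbf g\|_n^2\le\frac{\|\Delta\mathbf y\|_n^2}{4\delta}.\qquad\square$$

The window $[\tau-1,\tau]$ in (2.2) is not centered unless $\tau=1/2$, and this causes a bias of order $\delta$. In Section 4 we therefore use the centered loss
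$$h_\delta(x)=\rho_\tau\big(x+(\tau-\tfrac12)\delta,\delta\big),\qquad h_\delta'(x)=\tau-\int_{-1/2}^{1/2}\mathbf 1\{x\le\delta u\}\,\mathrm du. \tag{2.4}$$

## 3 Statistical Property

We now determine the smallest error that an $L$-stable fit can have. Two conditions are used.

**Condition 3.1.** Fix $0<f\le\bar f$ and $c_1,c_2>0$ with $4c_1c_2\le f$ and $2c_1f\le\min(\tau,1-\tau)$. The distribution function $F_i$ of each $\varepsilon_i$ belongs to the class $\mathcal F$ of all $F$ for which there is $f_F\in[f,\bar f]$ with
$$|F(x)-\tau-f_Fx|\le c_2x^2\quad\text{for }|x|\le c_1. \tag{3.1}$$

Inequality (3.1) is the error assumption of [5, 10]. The two restrictions on $c_1$ can always be met by decreasing it. Nothing is assumed outside $[-c_1,c_1]$, so Cauchy errors are covered.

**Condition 3.2.** The entries of $\mathbf X_1$ are $\pm1$.

An intercept satisfies Condition 3.2. We use this condition only for lower bounds.

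For $1\le s\le p$ and $B>0$, let $\Theta=\{X\boldsymbol\beta:\|\boldsymbol\beta\|_0\le s,\ \|X\boldsymbol\beta\|_\infty\le B\}$, and define
$$\mathcal R(L)=\inf_{\widehat{\boldsymbol\theta}\ L\text{-stable}}\ \sup_{\boldsymbol\theta\in\Theta,\ F_1,\dots,F_n\in\mathcal F}\mathbb E\|\widehat{\boldsymbol\theta}(\boldsymbol\theta+\boldsymbol\varepsilon)-\boldsymbol\theta\|_n.$$
Constants $c,C$ may depend on $\tau$, $B$ and the constants of Condition 3.1. Further dependence is shown by subscripts or stated. They never depend on $n,p,s,X$ or $L$.

**Theorem 3.1.** *Assume Condition 3.1 and let $\eta\in(0,1)$. There are constants $L_\eta,C_\eta$ such that, for every design and all $L\ge L_\eta$,*
$$\mathcal R(L)\le(1+\eta)\,\omega(L)+C_\eta r_n. \tag{3.2}$$
*If Condition 3.2 also holds, then for all $L\ge L_\eta$,*
$$\mathcal R(L)\ge(1-\eta)\,\omega(L). \tag{3.3}$$

Since $\mathcal R$ is nonincreasing and at most $B$, the two conditions give $cL^{-4}\le\mathcal R(L)\le C(L^{-4}+r_n)$ for all $L\ge1$.

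The proof needs five lemmas. The first gives the least favourable errors.

**Lemma 3.2.** *Let $0<a<c_2/f$, let $U$ be uniform on $[-\tau/f,(1-\tau)/f]$, and put $g(x)=(t-ax^2)_+$. For all sufficiently small $t>0$, the laws of $U\pm(g(U)-t)$ belong to $\mathcal F$, and*
$$\mathbb Eg(U)^2\le e(t)^2,\qquad e(t):=\Big(\frac{256f^2t^5}{225a}\Big)^{1/4}.$$

*Proof.* The maps $u\mapsto x=u\mp\min(au^2,t)$ are increasing when $\sqrt{at}<1/2$. Since $\min(au^2,t)\le\sqrt{at}\,|u|$, we have $|u|\le|x|/(1-\sqrt{at})\le2|x|$. For $|x|\le c_1$ the point $u$ therefore lies in the support of $U$, and $F(x)=\tau+fu$. Hence, for small $t$,
$$|F(x)-\tau-fx|\le\frac{fax^2}{(1-\sqrt{at})^2}\le c_2x^2.$$
Finally, $\mathbb Eg(U)^2\le f\int g^2=\frac{16}{15}ft^{5/2}a^{-1/2}$. □

For the upper bound we must show that samples from different models are far apart. For a bounded continuous function $\varphi$ on $\mathbb R$, put
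$$\varphi^*(x')=\sup_x\{\varphi(x)-L^2(x-x')^2\}.$$
Then
$$\varphi(x)-\varphi^*(x')\le L^2(x-x')^2\quad\text{for all }x,x'. \tag{3.4}$$
Also $\varphi\le\varphi^*\le\sup\varphi$, so $\operatorname{osc}\varphi^*\le\operatorname{osc}\varphi$, where $\operatorname{osc}$ is the supremum minus the infimum. Our test functions are built from the Epanechnikov kernel $K(u)=\frac34(1-u^2)_+$, which has $\int u^2K=\frac15$ and $\int K^2=\frac35$. Let
$$\psi_\delta(x)=\tau-\int K(u)\mathbf 1\{x\le\delta u\}\,\mathrm du,\qquad \psi_\delta'(x)=K_\delta(x):=\delta^{-1}K(x/\delta).$$

**Lemma 3.3.** *Let $\varepsilon\sim F\in\mathcal F$ and $0<\delta\le c_1/3$.*

(1) *If $|d|\le c_1/2$, then $|\mathbb E\psi_\delta(\varepsilon-d)+f_Fd|\le c_2(\delta^2/5+d^2)$.*

(2) *If $|d|\le\delta$, then $|\mathbb E\psi_\delta(\varepsilon-d)-\mathbb E\psi_\delta(\varepsilon)+f_Fd|\le6c_2\delta|d|$.*

(3) *If $\varphi=H\psi_\delta(\cdot-d)$ with $|d|\le\delta$ and $D:=3|H|/(4\delta L^2)\le\delta$, then*
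$$\mathbb E[\varphi^*(\varepsilon)-\varphi(\varepsilon)]\le\frac{H^2}{4L^2}\Big[\frac{3f_F}{5\delta}\Big(1+\frac{2D}{\delta}\Big)+11c_2\Big].$$

*Proof.* Put $\xi(x)=F(x)-\tau-f_Fx$. Then
$$\mathbb E\psi_\delta(\varepsilon-d)=-f_Fd-\int K_\delta(x-d)\xi(x)\,\mathrm dx,$$
and (3.1) gives (1). For (2), use $\int|K_\delta(x-d)-K_\delta(x)|\,\mathrm dx\le3|d|/(2\delta)$ and $|\xi|\le4c_2\delta^2$ on $[-2\delta,2\delta]$.

For (3), the function $\varphi$ is $DL^2$-Lipschitz, so only points with $|x-x'|\le D$ matter in the supremum defining $\varphi^*(x')$. Let $G(x')=K_\delta\big((|x'-d|-D)_+\big)^2$. At those points $|\varphi(x)-\varphi(x')|\le|H|\sqrt{G(x')}\,|x-x'|$. Therefore $\varphi^*-\varphi\le H^2G/(4L^2)$.

The superlevel sets of $G$ are intervals $I\subset[-3\delta,3\delta]$, and $\Pr(\varepsilon\in I)\le f_F|I|+18c_2\delta^2$. Integrating over the levels gives
$$\mathbb EG(\varepsilon)\le f_F\int G+18c_2\delta^2\sup G.$$
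Since $\int G=3/(5\delta)+9D/(8\delta^2)$ and $\sup G=9/(16\delta^2)$, the claim follows. □

From now on $\omega=\omega(L)$, and $\varepsilon\sim F$, $\varepsilon'\sim F'$ with $F,F'\in\mathcal F$. In the next two lemmas the test function does not depend on $F$ or $F'$. The first of them detects shifts much larger than $\omega$.

**Lemma 3.4.** *For each $Q\ge1$ there are $A_Q\ge1$ and $C_Q$ such that the following holds for all sufficiently large $L$. If $A_Q\omega\le|d|\le2B$, there is $\varphi$ with $\operatorname{osc}\varphi\le C_Q|d|$ and*
$$\mathbb E\varphi(d+\varepsilon)-\mathbb E\varphi^*(\varepsilon')\ge Qd^2\quad\text{for all }F,F'\in\mathcal F.$$

*Proof.* Let $m_0=\min\{1,c_1/(4B)\}$, so that $\min(|d|,c_1/2)\ge m_0|d|$. Take $\delta=c\sqrt{|d|}$, with $c$ so small that $\delta\le c_1/3$ and $2c_2\delta^2/5\le fm_0|d|/4$. By the monotonicity of $\psi_\delta$ and Lemma 3.3(1),
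$$\operatorname{sign}(d)\,[\mathbb E\psi_\delta(d+\varepsilon)-\mathbb E\psi_\delta(\varepsilon')]\ge\frac f2\min\Big(|d|,\frac{c_1}2\Big)-\frac{2c_2\delta^2}5\ge\frac{fm_0|d|}4.$$
For $\varphi=H\psi_\delta$ with $H=4(Q+1)d/(fm_0)$, this gives $\mathbb E\varphi(d+\varepsilon)-\mathbb E\varphi(\varepsilon')\ge(Q+1)d^2$. Moreover $D/\delta\le C_Q/L^2\le1$ for large $L$. Lemma 3.3(3) then gives
$$\mathbb E[\varphi^*(\varepsilon')-\varphi(\varepsilon')]\le\frac{C_Qd^2}{L^2\sqrt{|d|}},$$
which is at most $d^2$ when $A_Q$ is large enough. □

The sharp constant comes from shifts of order $\omega$. For the rest of this section put
$$\delta=\frac3{5fL^2},\qquad b_F=\frac{\mathbb E\psi_\delta(\varepsilon)}f,\qquad k_F=\frac{f_F}f,\qquad\bar k=\frac{\bar f}f. \tag{3.5}$$
Then $\omega=c_2\delta^2/(5f)$, and Lemma 3.3(1) gives $|b_F|\le\omega$. Suppose that $d,u=O(\omega)$ and $\varphi=(2u/f)\psi_\delta(\cdot-d)$. Here $D=5|u|/2=O(\delta^2)$, so parts (2) and (3) give, uniformly in $F$ for large $L$,
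$$\mathbb E\varphi(\varepsilon)=2u(b_F-k_Fd)+O(\delta\omega^2),\qquad\mathbb E\varphi^*(\varepsilon)\le\mathbb E\varphi(\varepsilon)+k_Fu^2+O(\delta\omega^2). \tag{3.6}$$

Given $M\ge1$, let $[z]$ be the point of $[-M\omega,M\omega]$ nearest to $z$, and define
$$\sigma_F(z)=k_F[z]+\bar k(z-[z])-b_F.$$
Near zero this function approximates $-\mathbb E\psi_\delta(\varepsilon-z)/f$. Its slopes lie in $[1,\bar k]$, and far from zero its slope does not depend on $F$.

**Lemma 3.5.** *Fix $M\ge1$ and let $L$ be sufficiently large. For any real $d,z,z'$, put $u=d+z-z'$ and*
$$\Xi=u^2-2u\,\big(\sigma_F(z)-\sigma_{F'}(z')\big).$$
*There is $\varphi$, depending on $d,z,z'$, with $\operatorname{osc}\varphi\le C_M\omega$ such that, for all $F,F'\in\mathcal F$,*
$$\mathbb E\varphi(d+\varepsilon)-\mathbb E\varphi^*(\varepsilon')\ge\Xi-9\bar k^2d^2\,\mathbf 1\{\max(|d|,|z|,|z'|)>M\omega\}-C_M\delta\omega^2.$$

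*Proof.* We have $|\sigma_F(z)-\bar kz|\le\bar kM\omega$ and $z-z'=u-d$. Hence
$$\Xi\le-u^2+2\bar k|u|(|d|+2M\omega).$$
If $|d|>M\omega$, then $\Xi\le9\bar k^2d^2$. If $|d|\le M\omega$ and $|u|\ge6\bar kM\omega$, then $\Xi\le0$. In both cases $\varphi=0$ works.

In the remaining case take $\varphi=(2u/f)\psi_\delta(\cdot-d-[z])$. Put $q=(z-[z])-(z'-[z'])$, so that $d+[z]=u+[z']-q$. By (3.6), up to an error $C_M\delta\omega^2$, the left side of the claim is at least
$$2u(b_F-k_F[z])-2u\big(b_{F'}-k_{F'}(u+[z']-q)\big)-k_{F'}u^2=\Xi+(k_{F'}-1)u^2+2(\bar k-k_{F'})uq.$$
The number $q$ is zero unless $\max(|z|,|z'|)>M\omega$. It always lies between $0$ and $z-z'$, so $uq\ge dq+q^2\ge-d^2/4$. Since $1\le k_{F'}\le\bar k$, the claim follows. □

The last lemma converts an approximate Lipschitz relation into a stable estimator.

**Lemma 3.6.** *Let $\zeta>0$ and $\alpha\in(0,1]$. Let $\mathcal P\subset\mathbb R^n\times\mathbb R^n$ be nonempty, and suppose that $\|\mathbf t-\mathbf t'\|_n\le L\|\mathbf y-\mathbf y'\|_n+\zeta$ for all $(\mathbf y,\mathbf t),(\mathbf y',\mathbf t')\in\mathcal P$. Then some $(1+\alpha)L$-stable map satisfies $\|\widehat{\boldsymbol\theta}(\mathbf y)-\mathbf t\|_n\le4\zeta/\alpha$ for all $(\mathbf y,\mathbf t)\in\mathcal P$.*

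*Proof.* Choose a maximal subset of $\mathcal P$ whose first components are at mutual distance at least $\zeta/(\alpha L)$. On this subset $\mathbf y\mapsto\mathbf t$ is $(1+\alpha)L$-Lipschitz. By Kirszbraun's theorem [14], a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Let $\widehat{\boldsymbol\theta}$ be such an extension. Every pair in $\mathcal P$ has its first component within $\zeta/(\alpha L)$ of that of a chosen pair. Its error is therefore at most $(1+\alpha)\zeta/\alpha+\zeta/\alpha+\zeta\le4\zeta/\alpha$. □

*Proof of Theorem 3.1.* We begin with (3.3). Let $\mathbf U$ have independent entries distributed as in Lemma 3.2, and set
$$y_i^\pm=U_i\pm x_{i1}g(U_i). \tag{3.7}$$
For small $t$, the vectors $\mathbf y^\pm$ follow (2.1) with regression vectors $\pm t\mathbf X_1\in\Theta$ and errors in $\mathcal F$. Any $L$-stable fit satisfies
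$$2t\le\|\widehat{\boldsymbol\theta}(\mathbf y^+)-t\mathbf X_1\|_n+\|\widehat{\boldsymbol\theta}(\mathbf y^-)+t\mathbf X_1\|_n+2L\|g(\mathbf U)\|_n.$$
Taking expectations gives $\mathcal R(L)\ge t-Le(t)$. Choose $a=(1-\eta)c_2/f$ and $t=9a/(25f^2L^4)$. Then $Le(t)=4t/5$ and $t/5=(1-\eta)\omega$, which proves (3.3).

For (3.2), fix $\alpha\in(0,1/8)$. Put $Q=9\bar k^2/\alpha$ and $A=A_Q$, and choose $M\ge A$ with $72\bar k^2A^2/M^2\le\alpha^4$. Until the last paragraph, we assume that $1/L$ and $r_n/\omega$ are smaller than a constant depending on $\alpha$.

**Step 1: a target for each model.** The set $\Theta$ is a union of at most $p^s$ sup-norm balls of radius $B$ in subspaces of dimension at most $s$. It therefore has a $1/n$-net $\Theta_0\subset\Theta$ in the sup norm with
$$\log|\Theta_0|\le s\log\big(p(1+2Bn)\big)\le Cnr_n^2.$$
By a *model* we mean $(\boldsymbol\theta,F_1,\dots,F_n)$ with $\boldsymbol\theta\in\Theta_0$ and $F_i\in\mathcal F$. For a model, write $\boldsymbol\sigma(\mathbf z)=(\sigma_{F_i}(z_i))_{i\le n}$.

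For a probability measure $\pi$ on $\Theta_0$, let $\mathbf m(\pi)$ be its mean and $V(\pi)=\int\|\mathbf v-\mathbf m(\pi)\|_n^2\,\mathrm d\pi(\mathbf v)$ its variance. Given a model, let $\pi$ minimize
$$\frac1n\sum_{i=1}^n\int_0^{m_i(\pi)-\theta_i}\sigma_{F_i}(x)\,\mathrm dx+\frac\alpha2V(\pi),$$
and put $\mathbf m=\mathbf m(\pi)$. The derivative along the segment from $\pi$ to any other measure $\pi'$, with mean $\mathbf m'$, is nonnegative. That is,
$$\langle\boldsymbol\sigma(\mathbf m-\boldsymbol\theta),\mathbf m-\mathbf m'\rangle_n\le\frac\alpha2\big(V(\pi')-V(\pi)+\|\mathbf m-\mathbf m'\|_n^2\big). \tag{3.8}$$

First let $\pi'$ be the point mass at $\boldsymbol\theta$. Since $\langle\boldsymbol\sigma(\mathbf z),\mathbf z\rangle_n\ge\|\mathbf z\|_n^2-\omega\|\mathbf z\|_n$, we obtain
$$\|\mathbf m-\boldsymbol\theta\|_n\le(1+\alpha)\omega,\qquad V(\pi)\le4\omega^2/\alpha.$$
Next let $\pi'$ be the minimizer for a second model, marked by primes. Adding (3.8) to the same inequality with the models exchanged gives
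$$\langle\boldsymbol\sigma(\mathbf m-\boldsymbol\theta)-\boldsymbol\sigma'(\mathbf m'-\boldsymbol\theta'),\mathbf m-\mathbf m'\rangle_n\le\alpha\|\mathbf m-\mathbf m'\|_n^2. \tag{3.9}$$

The average of $N=\lceil4\alpha^{-9}\rceil$ independent draws from $\pi$ has mean squared distance $V(\pi)/N$ from $\mathbf m$. So some average $\mathbf t$ of $N$ points of $\Theta_0$ satisfies $\|\mathbf t-\mathbf m\|_n\le\alpha^4\omega$. We call $\mathbf t$ the target of the model. With $\mathbf z=\mathbf t-\boldsymbol\theta$,
$$\|\mathbf z\|_n\le(1+2\alpha)\omega\le2\omega. \tag{3.10}$$
The map $\boldsymbol\sigma$ is $\bar k$-Lipschitz and $\|\boldsymbol\sigma(\mathbf m-\boldsymbol\theta)\|_n\le C\omega$. Thus, with $T=\|\mathbf t-\mathbf t'\|_n$, inequality (3.9) implies
$$\langle\boldsymbol\sigma(\mathbf z)-\boldsymbol\sigma'(\mathbf z'),\mathbf t-\mathbf t'\rangle_n\le\alpha T^2+C\alpha^4\omega(T+\omega). \tag{3.11}$$

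**Step 2: typical samples.** There are at most $|\Theta_0|^{2+2N}$ quadruples $(\boldsymbol\theta,\boldsymbol\theta',\mathbf t,\mathbf t')$. For each, put $\mathbf d=\boldsymbol\theta-\boldsymbol\theta'$ and form two lists $(\varphi_i)_{i\le n}$:

- In the first, $\varphi_i$ is given by Lemma 3.4 if $|d_i|\ge A\omega$, and is zero otherwise.
- In the second, $\varphi_i$ is given by Lemma 3.5 for $(d_i,z_i,z_i')$.

Each list defines two statistics,
$$\frac1n\sum_i\varphi_i(y_i-\theta_i')\qquad\text{and}\qquad\frac1n\sum_i\varphi_i^*(y_i-\theta_i').$$
Call $\mathbf y$ *typical* for a model if every one of these statistics is within $C_\alpha r_n\big(n^{-1}\sum_i(\operatorname{osc}\varphi_i)^2\big)^{1/2}$ of its expectation under that model. By Hoeffding's inequality, each requirement fails with probability at most $2\exp(-2C_\alpha^2nr_n^2)$. For large $C_\alpha$, a union bound shows that a sample from any model is typical for it with probability at least $1-1/n$.

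**Step 3: separation.** Let $\mathbf y,\mathbf y'$ be typical for two models, and put $W=n^{-1}\sum_id_i^2\mathbf 1\{|d_i|\ge A\omega\}$. We apply (3.4) with $x=y_i-\theta_i'$ and $x'=y_i'-\theta_i'$, and average over $i$. Under the respective models these arguments are distributed as $d_i+\varepsilon_i$ and $\varepsilon_i'$. The first list gives
$$L^2\|\mathbf y-\mathbf y'\|_n^2\ge QW-C_\alpha r_n\|\mathbf d\|_n. \tag{3.12}$$

For the second list, $u_i=t_i-t_i'$. By (3.11),
$$\frac1n\sum_i\Xi_i\ge(1-2\alpha)T^2-C\alpha^4\omega(T+\omega)\ge(1-3\alpha)T^2-C\alpha^4\omega^2.$$
By (3.10), at most a fraction $8/M^2$ of the indices have $\max(|z_i|,|z_i'|)>M\omega$. The indicator terms in Lemma 3.5 therefore have average at most
$$9\bar k^2\big(W+8A^2\omega^2/M^2\big)\le\alpha QW+\alpha^4\omega^2.$$
Consequently
$$L^2\|\mathbf y-\mathbf y'\|_n^2\ge(1-3\alpha)T^2-\alpha QW-C\alpha^4\omega^2-C_\alpha\omega(\delta\omega+r_n). \tag{3.13}$$

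Add $\alpha$ times (3.12) to (3.13), so that $W$ cancels. Use $\|\mathbf d\|_n\le T+4\omega$ and $C_\alpha r_nT\le\alpha T^2+C_\alpha'r_n^2$. Because $\delta$ and $r_n/\omega$ are small in terms of $\alpha$, we get
$$(1-4\alpha)T^2\le(1+\alpha)L^2\|\mathbf y-\mathbf y'\|_n^2+C\alpha^4\omega^2.$$
Hence
$$\|\mathbf t-\mathbf t'\|_n\le(1+C\alpha)L\|\mathbf y-\mathbf y'\|_n+C\alpha^2\omega. \tag{3.14}$$

**Step 4: extension.** Apply Lemma 3.6 to all pairs $(\mathbf y,\mathbf t)$ in which $\mathbf y$ is typical for a model with target $\mathbf t$. By (3.10) and (3.14), we obtain a $(1+C\alpha)L$-stable fit whose error is at most $(1+C\alpha)\omega$ on typical samples. Project it onto the convex set $\{X\boldsymbol\beta:\|X\boldsymbol\beta\|_\infty\le B\}\supset\Theta$. This increases neither the stability constant nor the error, and bounds the error by $2B$ everywhere.

Atypical samples and the passage from $\Theta_0$ to $\Theta$ add at most $CL/n$ to the risk. Since $\omega\ge r_n$, we have $L\le Cn^{1/8}$ and $L/n\le Cr_n$. Thus
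$$\mathcal R\big((1+C\alpha)L\big)\le(1+C\alpha)\omega(L)+Cr_n.$$

Taking $\alpha$ small and rescaling $L$ proves (3.2) whenever $L\ge L_\eta$ and $\omega(L)\ge C_\eta'r_n$. For the remaining $L$, define $L_1<L$ by $\omega(L_1)=C_\eta'r_n$. If $L_1\ge L_\eta$, then $\mathcal R(L)\le\mathcal R(L_1)\le C_\eta r_n$. Otherwise $r_n$ is bounded below by a constant depending on $\eta$, and $\mathcal R(L)\le B\le C_\eta r_n$. □

The least favourable errors in (3.7) are bounded, and with an intercept they are identically distributed. So a one-parameter location problem already has the same leading term as the full high-dimensional problem.

## 4 Optimization Algorithm

The estimator of Section 3 is not practical. In this section we show that, on well-conditioned designs, the MM method of [5] attains the optimal order after three changes. The loss is centered as in (2.4), the ridge term is centered at the previous estimate, and $\delta$ and $\lambda_1$ decrease by stages. Here the parameter set is $\{\boldsymbol\beta^*:\|\boldsymbol\beta^*\|_0\le s,\ \|\boldsymbol\beta^*\|_2\le B\}$.

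**Condition 4.1.** There is $\kappa>0$ such that $\|X\mathbf b\|_1/n\ge\kappa\|\mathbf b\|_2$ whenever $\|\mathbf b\|_1\le8\sqrt s\,\|\mathbf b\|_2$.

This is a restricted eigenvalue condition of the $l_1$ type used in [22]. Constants in this section may depend on $\kappa$.

Let $\Lambda=\lambda_{\max}(X^{\mathrm T}X/n)\ge1$ and $\operatorname{soft}(v,\lambda)=\operatorname{sign}(v)(|v|-\lambda)_+$. Stage $k$ of the algorithm applies MM steps to
$$\Phi_k(\boldsymbol\beta)=\frac1n\sum_{i=1}^nh_{\delta_k}(y_i-\mathbf x_i^{\mathrm T}\boldsymbol\beta)+\lambda_{1,k}\|\boldsymbol\beta\|_1+\lambda_2\|\boldsymbol\beta-\boldsymbol\beta^{k-1}\|_2^2.$$

**Table 1:** The multistage MM scheme.

> **Initialize:** accuracy $r\in(0,B)$, a small constant $a_0>0$, $\lambda_2=a_0/32$, $J=\lceil\log_2(B/r)\rceil$, $\boldsymbol\beta^0=\mathbf 0$.
>
> **For** $k=1,\dots,J$:
>
> 1. Set $R_k=2^{-k-1}B$, $\delta_k=\sqrt{a_0R_k/c_2}$, $\lambda_{1,k}=a_0R_k/\sqrt s$, $\gamma_k=\delta_k/\Lambda$ and $\mu_k=2\gamma_k\lambda_2$.
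> 2. Starting from $\boldsymbol\beta=\boldsymbol\beta^{k-1}$, repeat $\lceil4/\mu_k\rceil$ times
> $$\boldsymbol\beta\leftarrow\frac{1}{1+\mu_k}\operatorname{soft}\Big(\boldsymbol\beta+\frac{\gamma_k}nX^{\mathrm T}h_{\delta_k}'(\mathbf y-X\boldsymbol\beta)+\mu_k\boldsymbol\beta^{k-1},\ \gamma_k\lambda_{1,k}\Big).$$
> 3. Set $\boldsymbol\beta^k=\boldsymbol\beta$.
>
> **Output:** $\boldsymbol\beta^J$.

The analysis starts from the stability of one gradient step.

**Lemma 4.1.** *Let $\ell$ be convex with a $1/\delta$-Lipschitz derivative, let $0\le\gamma\le\delta/\Lambda$, and put $\mathcal G(\boldsymbol\beta,\mathbf y)=\boldsymbol\beta+\gamma X^{\mathrm T}\ell'(\mathbf y-X\boldsymbol\beta)/n$. Then*
$$\|\mathcal G(\boldsymbol\beta,\mathbf y)-\mathcal G(\boldsymbol\beta',\mathbf y')\|_2^2\le\|\boldsymbol\beta-\boldsymbol\beta'\|_2^2+\|\mathbf y-\mathbf y'\|_n^2/\Lambda.$$

*Proof.* The difference $\mathbf g$ of the score vectors satisfies (2.3), and $\|X^{\mathrm T}\mathbf g/n\|_2^2\le\Lambda\|\mathbf g\|_n^2$. Expanding the square bounds the left side by
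$$\|\Delta\boldsymbol\beta\|_2^2+\gamma\big(2\langle\mathbf g,\Delta\mathbf y\rangle_n-\delta\|\mathbf g\|_n^2\big)\le\|\Delta\boldsymbol\beta\|_2^2+\frac\gamma\delta\|\Delta\mathbf y\|_n^2.\qquad\square$$

**Theorem 4.2.** *Assume Conditions 3.1 and 4.1. There are $a_0,C>0$ such that, whenever $Cr_n\le r<B$, the scheme in Table 1*

(1) *is $Cr^{-1/4}$-stable;*

(2) *uses at most $C\Lambda r^{-1/2}$ steps;*

(3) *satisfies $\|\boldsymbol\beta^J-\boldsymbol\beta^*\|_2\le r$ with probability at least $1-1/n$.*

*Proof.* (1) Run the scheme on two responses. Soft thresholding is nonexpansive and the squared norm is convex. By Lemma 4.1, one step of stage $k$ therefore gives
$$\|\Delta\boldsymbol\beta^{\rm new}\|_2^2\le\frac{\|\Delta\boldsymbol\beta\|_2^2+\|\Delta\mathbf y\|_n^2/\Lambda+\mu_k\|\Delta\boldsymbol\beta^{k-1}\|_2^2}{1+\mu_k}.$$
By induction, $\|\Delta\boldsymbol\beta\|_2^2\le\|\Delta\boldsymbol\beta^{k-1}\|_2^2+\|\Delta\mathbf y\|_n^2/(\Lambda\mu_k)$ throughout the stage. The squared stability constant is thus at most $\sum_k(2\lambda_2\delta_k)^{-1}$. This is a geometric sum and $R_J>r/4$, so it is at most $Cr^{-1/2}$.

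(2) The same sum bounds $\sum_k\lceil4/\mu_k\rceil$ by $C\Lambda r^{-1/2}$.

(3) We show by induction that $\|\boldsymbol\beta^{k-1}-\boldsymbol\beta^*\|_2\le4R_k$. This holds for $k=1$. Fix $k$, drop it from the notation, and let
$$\mathcal C=\{\mathbf b:\|\mathbf b\|_2\le R,\ \|\mathbf b\|_1\le8\sqrt sR\},\qquad S(\mathbf b)=\frac1n\sum_i[h_\delta(\varepsilon_i-\mathbf x_i^{\mathrm T}\mathbf b)-h_\delta(\varepsilon_i)].$$

We first bound $Z=\sup_{\mathcal C}|S-\mathbb ES|$. The loss is $1$-Lipschitz. Symmetrization and the contraction inequality [16, Lemma 6.3 and Theorem 4.12] give, for a vector $\boldsymbol\epsilon$ of independent random signs and $u>0$,
$$\mathbb Ee^{uZ}\le\mathbb E\exp\big(32u\sqrt sR\,\|X^{\mathrm T}\boldsymbol\epsilon\|_\infty/n\big)\le2p\exp(512u^2sR^2/n).$$
Hence $\Pr(Z>a_0R^2/2)\le2p\exp(-a_0^2nR^2/(8192s))$. For $r\ge Cr_n$, these probabilities sum over the stages to at most $1/n$. We work on the event that $Z\le a_0R^2/2$ at every stage.

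Next we bound $\mathbb ES$. For small $a_0$ we have $\delta\le c_1$. By (2.4), (3.1) and monotonicity, for every real $x$,
$$-\operatorname{sign}(x)\,\mathbb Eh_\delta'(\varepsilon_i-x)\ge\frac f2\min\Big(|x|,\frac{c_1}2\Big)-\frac{c_2\delta^2}{12}.$$
Integrating and applying Jensen's inequality gives $\mathbb ES(\mathbf b)\ge\Gamma(\|X\mathbf b\|_1/n)$, where
$$\Gamma(m)=\frac f2\int_0^m\min\Big(x,\frac{c_1}2\Big)\mathrm dx-\frac{a_0Rm}{12}.$$
For small $a_0$ this convex function is at least $-(a_0R/12)^2/f\ge-a_0R^2$. Its first term is at least $\frac f4m\min(m,c_1/2)$. Put $c_3=\frac f4\min\{\kappa,c_1/(2B)\}$. If $a_0\le c_3$ and $m\ge\kappa R$, it follows that $\Gamma(m)\ge c_3\kappa R^2/2$.

On $\mathcal C$, the $l_1$ term of $\Phi$ changes by at least $\lambda_1(\|\mathbf b\|_1-2\sqrt sR)$. The ridge term changes by at least $-16\lambda_2R^2$. Therefore
$$\Phi(\boldsymbol\beta^*+\mathbf b)-\Phi(\boldsymbol\beta^*)\ge\Gamma(\|X\mathbf b\|_1/n)+\lambda_1\|\mathbf b\|_1-3a_0R^2.$$
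We claim that the right side is positive on the boundary of $\mathcal C$. If $\|\mathbf b\|_1=8\sqrt sR$, it is at least $4a_0R^2$. If $\|\mathbf b\|_2=R$, Condition 4.1 applies, and it is positive once $a_0<c_3\kappa/6$. By convexity, the minimizer of $\Phi$ is within $R$ of $\boldsymbol\beta^*$.

This minimizer is the fixed point of the MM step. By Lemma 4.1, the step is a contraction with factor $1/(1+\mu)$. The initial distance to the minimizer is at most $5R$, and $(1+\mu)^{\lceil4/\mu\rceil}\ge5$. Hence $\|\boldsymbol\beta^k-\boldsymbol\beta^*\|_2\le2R_k=4R_{k+1}$. Finally, $2R_J\le r$. □

Both exponents in Theorem 4.2 are optimal. To state this for the number of steps, call an iteration a *preassigned MM method* if it has the form
$$\boldsymbol\beta_{j+1}=P_j\big((1-\alpha_j)\mathcal G_j(\boldsymbol\beta_j,\mathbf y)+\alpha_j\boldsymbol\beta_{i(j)}\big),\qquad\alpha_j\in[0,1],\quad i(j)\le j.$$
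Here $P_j$ is any nonexpansive map and $\mathcal G_j$ is as in Lemma 4.1. The starting point, the number of steps and all these choices are made without looking at $\mathbf y$. The class allows any sequence of convex smoothings and convex penalties. It contains Table 1, and also SQEN-MM of [5] run for a fixed number of steps. It excludes momentum and line searches.

**Theorem 4.3.** *Assume Conditions 3.1 and 3.2, and let $r>0$ be smaller than a suitable constant. Suppose that $\Pr(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le r)\ge3/4$ for every $\boldsymbol\beta^*$ in the parameter set and all errors in $\mathcal F$.*

(1) *If $\widehat{\boldsymbol\beta}$ is $L$-stable, then $L\ge cr^{-1/4}$.*

(2) *If $\widehat{\boldsymbol\beta}$ is the output of a preassigned MM method with $T$ steps, then $T\ge c\Lambda r^{-1/2}$.*

*Proof.* Use (3.7) with $a=c_2/(2f)$ and $t=2r$. With probability at least $1/2$ both estimates are accurate, and then $\|\widehat{\boldsymbol\beta}(\mathbf y^+)-\widehat{\boldsymbol\beta}(\mathbf y^-)\|_2\ge t$. By Markov's inequality, $\|\mathbf y^+-\mathbf y^-\|_n\le4e(t)$ with probability at least $3/4$. These two events intersect, so $L\ge t/(4e(t))$, which proves (1). By Lemma 4.1 and induction, the $j$th iterate of a preassigned MM method is $\sqrt{j/\Lambda}$-stable. Thus (2) follows from (1). □

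Under all three conditions, and when $r_n$ is small, the best preassigned MM method therefore needs order $\Lambda\,(n/(s\log np))^{1/4}$ steps to reach accuracy $Cr_n$.

## 5 Perturbation Study

We now compare estimators when the responses are recorded with small errors that may depend on the data, as in rounding or deliberate manipulation. The comparisons are theoretical. Define
$$\mathcal M(\nu)=\inf_{\widehat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\Theta,\ F_i\in\mathcal F}\mathbb E\sup_{\|\mathbf w\|_n\le\nu}\|\widehat{\boldsymbol\theta}(\boldsymbol\theta+\boldsymbol\varepsilon+\mathbf w)-\boldsymbol\theta\|_n,$$
with outer expectation if necessary. The infimum is over all estimators, with no stability requirement. Put
$$m(\nu)=\Big(\frac{225\,c_2\,\nu^4}{256f^3}\Big)^{1/5},\qquad L_\nu=\Big(\frac{36c_2}{125f^3\nu}\Big)^{1/5}.$$
A direct calculation gives $L_\nu\nu=4\omega(L_\nu)$ and $m(\nu)=5\omega(L_\nu)$.

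**Theorem 5.1.** *Assume Conditions 3.1 and 3.2. If $\nu\to0$ and $r_n/\nu^{4/5}\to0$, then $\mathcal M(\nu)/m(\nu)\to1$, uniformly over designs.*

*Proof.* Clearly $\mathcal M(\nu)\le\mathcal R(L_\nu)+L_\nu\nu$, so (3.2) gives the upper bound.

For the lower bound, use (3.7) with $a=(1-\eta)c_2/f$ and $t=(1-\eta)m(\nu)$. Then $e(t)=(1-\eta)\nu$. When $\|g(\mathbf U)\|_n\le\nu$, both $\mathbf y^+$ and $\mathbf y^-$ can be moved to $\mathbf U$, and the two errors then sum to at least $2t$. Thus $\mathcal M(\nu)\ge t\Pr(\|g(\mathbf U)\|_n\le\nu)$. The variance of $\|g(\mathbf U)\|_n^2$ is at most $t^2\nu^2/n$. By Chebyshev's inequality, the last probability is at least $1-C/(\eta^2n\nu^{2/5})$, which tends to one. □

In fixed dimension an explicit convex program attains this constant.

**Theorem 5.2.** *Assume Condition 3.1, and suppose that $\|X\mathbf b\|_\infty\le\kappa_1\|X\mathbf b\|_n$ for all $\mathbf b$, with $\kappa_1$ fixed. Let $\delta=3/(5fL_\nu^2)$ and $\ell'=\psi_\delta$. Let $\widehat{\boldsymbol\theta}(\mathbf y)$ minimize $\sum_i\ell(y_i-\theta_i)$ over the column space of $X$. If $\nu\to0$ and $\nu^{4/5}\sqrt{n/\log n}\to\infty$, then for each $\eta\in(0,1)$,*
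$$\sup_{\|\mathbf w\|_n\le\nu}\|\widehat{\boldsymbol\theta}(\mathbf y+\mathbf w)-X\boldsymbol\beta^*\|_n\le(1+\eta)\,m(\nu)$$
*with probability tending to one, uniformly in $\boldsymbol\beta^*$ and the error laws.*

*Proof.* Put $L=L_\nu$, $\omega=\omega(L)$ and $r=5(1+\eta)\omega$. By convexity it suffices to show that
$$G(\mathbf v,\mathbf w):=\langle\mathbf v,\psi_\delta(\boldsymbol\varepsilon+\mathbf w-\mathbf v)\rangle_n<0$$
for all $\mathbf v$ in the column space with $\|\mathbf v\|_n=r$ and all $\|\mathbf w\|_n\le\nu$. Such $\mathbf v$ have $\|\mathbf v\|_\infty=O(\omega)$. For $\varphi_i=\frac{8v_i}{5f}\psi_\delta(\cdot-v_i)$, inequality (3.4) gives
$$\frac8{5f}G(\mathbf v,\mathbf w)\le\frac1n\sum_i\varphi_i^*(\varepsilon_i)+16\omega^2.$$
The right side does not involve $\mathbf w$. By (3.6) with $u=4v_i/5$, and since $k_{F_i}\ge1$, its expectation is at most
$$\tfrac85r\omega-\tfrac{24}{25}r^2+16\omega^2+o(\omega^2)\le-40\eta\omega^2+o(\omega^2).$$

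All leverages are at most $\kappa_1^2/n$, so $X$ has rank at most $\kappa_1^2$. The sphere of vectors $\mathbf v$ thus has a $1/n$-net of size $n^{O(1)}$. By Hoeffding's inequality, the deviations from the expectations on this net are $O(r\sqrt{\log n/n})=o(\omega^2)$ with probability tending to one. Finally, $G$ is $2$-Lipschitz in $\mathbf v$ on $\{\|\mathbf v\|_\infty\le\delta\}$, and $1/n=o(\omega^2)$. □

Omitting either the smoothing or the centering makes the exponent worse.

**Proposition 5.3.** *Let $X$ be a single column of ones, and let the errors have the uniform law of Lemma 3.2. Fix $\delta\in[0,c_1]$ and a small $\nu>0$, and suppose that $\delta=0$ or $\tau\ne1/2$. With probability tending to one as $n\to\infty$, there is $\mathbf w$ with $\|\mathbf w\|_n\le\nu$ such that every minimizer of $\sum_i\rho_\tau(y_i+w_i-\beta,\delta)$ has error at least $c\nu^{2/3}$. The constant $c>0$ does not depend on $\delta$ or $\nu$.*

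*Proof.* Take $\beta^*=0$ and $t=(\nu^2/(3f))^{1/3}$. If $\delta\le t/2$, move every observation in $[-t,t]$ to $t$. Then $\|\mathbf w\|_n^2\to8\nu^2/9$, and the fraction of observations below $t$ tends to $\tau-ft$. The summed score is therefore positive at every $\beta<t-\delta$, and all minimizers are at least $t/2$.

If $\delta>t/2$, take $\mathbf w=\mathbf 0$. By (2.2), the expected score at $|\beta|\le c_1$ is $-f\big(\beta+(\tau-\frac12)\delta\big)$. The minimizers therefore converge in probability to $-(\tau-\frac12)\delta$. □

## 6 Concluding Remarks

Under the second-order error condition, stability in quantile regression has the asymptotic price $9c_2/(125f^3L^4)$. For bounded sparse regression functions, this price is the same on every design with an intercept, as long as it dominates the sparse rate. A bias of the order produced by centered smoothing is therefore unavoidable for equally stable estimators. The same bound determines the iteration count of preassigned MM methods on well-conditioned designs, and the minimax error under small perturbations of the responses.

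The results have limits. The constructions use the constants of the model class, and Theorem 5.2 also uses $\nu$. The estimator for arbitrary designs is not efficient, and we do not claim that the term $r_n$ is optimal on each design. It remains open whether the exact constant can be attained efficiently in high dimensions, and whether it can be attained adaptively.
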